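\documentclass[reqno]{amsart}
\usepackage{amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\MM}{\mathcal{S}}
\newcommand{\Wt}{\widetilde{W}_1}
\newcommand{\ft}{\widetilde{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{The cost of positivity for penalized Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a $W_1$ barycenter computed over unconstrained Fourier coefficients is a probability measure. In dimension $d\ge2$ it may fail to be even a signed measure. Adding a multiple of the distance to the probability measures restores positivity, and the critical multiple is exactly $1/\sqrt2$ for every $d\ge2$. The worst factor by which positivity increases the barycenter cost, over all dimensions, lies between $\sqrt2=1.41421\ldots$ and $1.41426$.
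\end{abstract}

\maketitle

\section{Introduction}

Let $\PP$ be the set of probability measures on $\R^d$ with finite first moment. By Kantorovich--Rubinstein duality, the Wasserstein distance between two of them is
\[
W_1(\mu_1,\mu_2)=\sup_{\Lip f\le1}\int f\,d(\mu_2-\mu_1).
\]
\citet{Buz} subtracts $\varepsilon\int|\nabla f|^2G\,dx$ under the supremum, where $G$ is a probability density, and studies barycenters for the resulting distance $\Wt$. To obtain their Gaussian approximation he passes to Fourier coefficients $\theta$, maximises a likelihood $L(\theta)$ over all $\theta\in\R^\infty$ and uses the equation $\nabla L(\widehat\theta)=0$. Nothing in this parametrisation asks the density to be nonnegative. We call a solution of the problem without the sign constraint a \textit{free barycenter}. Is it a probability measure, and if not, what does it cost to make it one?

On the line with $\varepsilon=0$ the constraint costs nothing. There $W_1$ is the $L^1$ distance between distribution functions, and their pointwise median is again a distribution function (see \citealp{CCE}). For $d\ge2$ take an equilateral triangle $y_1y_2y_3$ with side $\ell$ and center $z$. Let $\mu_i$ be uniform on the two vertices other than $y_i$. Then
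\[
\nu=\tfrac12(\delta_{y_1}+\delta_{y_2}+\delta_{y_3}-\delta_z)
\quad\text{satisfies}\quad
\Wt(\nu,\mu_i)\le W_1(\nu,\mu_i)=\frac{\ell}{2\sqrt3}.
\]
The functions $f_i=\ell/3-\min\{\ell,\dist(\cdot,\supp\mu_i)\}$ are $1$-Lipschitz and have a nonpositive sum. So for every $\pi\in\PP$
\[
\frac13\sum_{i=1}^3\Wt(\pi,\mu_i)\ge\frac\ell3-\varepsilon\int_{|x-z|\le2\ell}G\,dx .
\]
For almost every $z$ the integral is $O(\ell^d)$ as $\ell\to0$. Thus, whatever $\varepsilon$ and $G$ are, for a small triangle no probability measure is a free barycenter. The same holds for all data close to this example in $W_1$, including smooth positive densities.

Our first result is that the free barycenter of a random bounded continuous density can be unique and have infinite total variation. We then show that the effect on the cost $F(\nu)=\frac1n\sum_iW_1(\nu,\mu_i)$ is nevertheless limited. For every signed $\nu$ of total mass one
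\[
\inf_\PP F\le F(\nu)+\frac1{\sqrt2}\dist(\nu,\PP)
\qquad\text{and}\qquad
\inf_\PP F\le1.41426\,F(\nu).
\]
The first constant is optimal in each dimension $d\ge2$. The second is within $5\cdot10^{-5}$ of the optimal dimension-free constant. We do not close this gap.

The triangle inequality gives the constants $1$ and $2$ in any metric space, and we know of no better bounds in the literature. \citet{CCE} develop the theory of $W_1$ barycenters inside $\PP$. The signed barycenters of \citet{TVS} and \citet{JZ} are a different object: the weights are signed, while the unknown is a probability measure. The closest quantitative results concern finite point sets. \citet{FM} bound by $\sqrt2$ the loss from restricting a geometric median to the data points, and \citet{DTX} improve this in low dimensions. Our lower bounds on the ratio use the symmetric configurations familiar from that problem. The upper bounds need other arguments, because many negative masses may compete for the same positive mass.

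\textit{Statistical Application:} Truncated Fourier series and noisy histograms are signed estimators of a probability measure. The usual remedy is to project onto $\PP$ and pay a factor $2$ in the $W_1$ error bound (see for example \citealp{BSV}). On an interval, monotone rearrangement avoids the loss \citep{CFG}. Corollary~\ref{repair} shows that in every dimension there is a correction which multiplies the error by at most $1.41426$, simultaneously for all true measures. This is an existence statement, and we do not study its computation.

The paper is organised as follows. Section~\ref{main} states the theorems. Section~\ref{pot} derives a differential inequality for dual potentials and uses it to make their sum vanish. Section~\ref{bc} applies this to barycenters and proves the theorems. Sections~\ref{sums} and~\ref{osc} contain the auxiliary results on sums of distances and on oscillating densities.

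\section{The main result}\label{main}

\begin{definition}[W-signed]
For signed measures $\nu,\mu$ of total mass one with finite first moments put
\[
W_1(\nu,\mu)=\sup_{\Lip f\le1}\langle\mu-\nu,f\rangle,
\qquad \langle\nu,f\rangle=\int f\,d\nu .
\]
Denote by $\MM$ the completion of this metric space.
\end{definition}

The space $\MM$ is our basis-free version of the unconstrained parameter space. It is a translate of the Lipschitz-free space over $\R^d$ (see \citealp{Wea}). Its elements act linearly on Lipschitz functions, the finitely supported ones are dense, and $\PP$ is a closed convex subset. By density, $\langle\nu,f_k\rangle\to\langle\nu,f\rangle$ whenever $f_k\to f$ pointwise with bounded Lipschitz constants. Hence an element of $\MM$ is determined by the distribution that it defines.

\begin{definition}[W-signed-regularised]
For $\varepsilon\ge0$, a probability density $G$ and $\nu,\mu\in\MM$ put
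\[
\Wt(\nu,\mu)=\sup_{\Lip f\le1}\Big\{\langle\mu-\nu,f\rangle-\varepsilon\int|\nabla f|^2G\,dx\Big\}.
\]
\end{definition}

Note that
\begin{equation}\label{sandwich}
W_1-\varepsilon\le\Wt\le W_1 .
\end{equation}
The next theorem covers Gaussian weights $G$ and all bounded weights with compact support.

\begin{theorem}\label{notmeasure}
Let $d\ge2$ and $\sup_xe^{|x|}G(x)<\infty$. There exist $\varepsilon_0>0$ and a random measure $\mu\in\PP$ with a positive, continuous and uniformly bounded density such that the following holds. For every $\varepsilon\in[0,\varepsilon_0]$ the function $\nu\mapsto\E\Wt(\nu,\mu)$ has a unique minimiser in $\MM$, and this minimiser is not a locally finite signed measure.
\end{theorem}

So the free barycenter and the barycenter in $\PP$ cannot be identified in general. The example has a finite-dimensional law and is not meant to satisfy the density assumption of \citet{Buz}.

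For $\mu_1,\dots,\mu_n\in\PP$ and $\nu\in\MM$ denote
\[
F(\nu)=\frac1n\sum_{i=1}^nW_1(\nu,\mu_i),
\qquad
\dist(\nu,\PP)=\inf_{\pi\in\PP}W_1(\nu,\pi).
\]

\begin{theorem}\label{penalty}
For all $n$, all $\mu_1,\dots,\mu_n\in\PP$ and all $\nu\in\MM$
\[
\inf_\PP F\le F(\nu)+\frac1{\sqrt2}\dist(\nu,\PP).
\]
For each $d\ge2$ the constant $1/\sqrt2$ is the smallest possible.
\end{theorem}

\begin{remark}
For $t>1/\sqrt2$ the minimisers over $\MM$ of the convex function $F+t\dist(\cdot,\PP)$ are therefore exactly the barycenters in $\PP$. For $t<1/\sqrt2$ and $d\ge2$ there are data for which no probability measure is a minimiser. If $W_1$ is replaced by $\Wt$ in $F$ and $t>1/\sqrt2$, then by \eqref{sandwich} every minimiser lies within $\varepsilon/(t-1/\sqrt2)$ of $\PP$.
\end{remark}

\begin{theorem}\label{ratio}
Let $\gamma_d$ be the smallest constant such that $\inf_\PP F\le\gamma_d\inf_\MM F$ for all $n$ and all $\mu_1,\dots,\mu_n\in\PP$. For every $d\ge2$
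\[
\max\Big\{\frac4\pi,\sqrt{\frac{2d}{d+1}}\Big\}\le\gamma_d\le\bar\gamma,
\qquad
\bar\gamma=\sqrt2\,\exp(3\cdot10^{-5})<1.41426 .
\]
In particular $\sqrt2\le\sup_d\gamma_d<1.41426$.
\end{theorem}

We expect that $\sup_d\gamma_d=\sqrt2$, but do not prove it. In both theorems the probability measure can be chosen without looking at the data.

\begin{corollary}\label{repair}
For every $\nu\in\MM$ there exist $\pi,\pi'\in\PP$ such that for all $\mu\in\PP$
\[
W_1(\pi,\mu)\le W_1(\nu,\mu)+\frac1{\sqrt2}\dist(\nu,\PP),
\qquad
W_1(\pi',\mu)\le\gamma_d\,W_1(\nu,\mu).
\]
For $d\ge2$ neither constant can be decreased.
\end{corollary}

Taking expectations over $\mu$ extends the upper bounds of Theorems~\ref{penalty} and~\ref{ratio} to population barycenters.

\section{Maximal potentials}\label{pot}

The dual of the barycenter problem in $\PP$ involves $1$-Lipschitz functions with nonpositive sum. A lower bound for $F$ on $\MM$ needs functions with zero sum. In this section we pass from the first kind to the second.

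\subsection{General approach}

Fix a finite set $V\subset\R^d$. Call a family $f_1,\dots,f_n:V\to\R$ \textit{admissible} if each $f_i$ is $1$-Lipschitz and $\sum_if_i\le0$. Its \textit{contact set} is
\[
A=\Big\{a\in V:\sum_if_i(a)=0\Big\}.
\]

\begin{lemma}\label{maximal}
Every admissible family is dominated by an admissible family for which $A\ne\emptyset$ and
\begin{equation}\label{cones}
f_i(x)=\min_{a\in A}\{f_i(a)+|x-a|\},\qquad x\in V,\quad i=1,\dots,n .
\end{equation}
\end{lemma}

\begin{proof}
The admissible families dominating the given one form a compact set. Choose one that maximises $\sum_i\sum_{x\in V}f_i(x)$. Then $A\ne\emptyset$, since otherwise we could add a positive constant. The right side $f_i^+$ of \eqref{cones} is $1$-Lipschitz, is at least $f_i$, and equals $f_i$ on $A$. Since $V$ is finite, the family $(1-t)f_i+tf_i^+$ is admissible for small $t>0$. Maximality gives $f_i^+=f_i$.
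\end{proof}

\subsection{Smooth potentials}

Take a family as in Lemma~\ref{maximal} and $\delta>0$. For $x\in\R^d$ define
\[
\ft_i(x)=-\delta\log\Big(\frac1{|A|}\sum_{a\in A}e^{-(f_i(a)+|x-a|)/\delta}\Big),
\qquad
\phi=-\frac1n\sum_{i=1}^n\ft_i .
\]
These functions are $1$-Lipschitz and smooth outside $A$. Write $\phi_+=\max\{\phi,0\}$. By \eqref{cones} and admissibility,
\begin{equation}\label{onV}
f_i\le\ft_i\le f_i+\delta\log|A|
\quad\text{and}\quad
0\le\phi_+-\phi\le\delta\log|A|
\qquad\text{on }V .
\end{equation}
Moreover $\phi\le0$ on $A$ and $\phi\to-\infty$ at infinity. So $\Omega=\{\phi>0\}$ is a bounded open set disjoint from $A$.

\begin{lemma}\label{diffineq}
At every point of $\Omega$ the slope $m=|\nabla\phi|$ is less than $1/\sqrt2$, and for every unit vector $\xi$
\begin{equation}\label{hess}
\phi\;\xi^T\nabla^2\phi\,\xi\ge-\beta\big(1-\langle\nabla\phi,\xi\rangle^2\big),
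\qquad
\beta=\sqrt{2(1-m^2)}-1 .
\end{equation}
In particular $\Lip\phi_+\le1/\sqrt2$.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$. Let $q_i$ be the probability on $A$ proportional to $e^{-(f_i(a)+|x-a|)/\delta}$. By Jensen's inequality, for any $b\in A$
\[
\ft_i(b)-\ft_i(x)=-\delta\log\sum_aq_i(a)e^{-(|b-a|-|x-a|)/\delta}
\le\sum_aq_i(a)\big(|b-a|-|x-a|\big).
\]
Let $Y$ be a random vector such that $x+Y$ has law $\frac1n\sum_iq_i$. Averaging over $i$ and using $\phi(b)\le0$ we get
\[
\E|Y-(b-x)|\ge\E|Y|+\phi(x),\qquad b\in A .
\]
Put $r=|Y|$ and $u=Y/r$. The Hessian of $\ft_i$ is the $q_i$-average of the Hessians of $|x-a|$, minus $\delta^{-1}$ times the covariance matrix of their gradients. Hence
\[
\nabla\phi(x)=\E u,
\qquad
\nabla^2\phi(x)\succeq-\E\frac{I-uu^T}r .
\]
It remains to apply Lemma~\ref{key} with $\varphi=\phi(x)$.
\end{proof}

\subsection{Change of variables}

The functions $\ft_i+\phi_+$ have zero sum on $\Omega$, but Lemma~\ref{diffineq} only bounds their Lipschitz constants by $1+1/\sqrt2$. We compose them with a nonlinear version of the proximal map of \citet{Mor}. It contracts where $\phi$ is steep, at the price of an expansion where $\phi$ is flat.

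\begin{theorem}\label{zerosum}
There exist $\bar\gamma$-Lipschitz functions $g_1,\dots,g_n$ on $\R^d$ such that
\[
g_i\ge\ft_i,
\qquad
\frac1n\sum_{i=1}^ng_i=\phi_+-\phi .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: the map.} Let $\alpha=\sqrt2-1$, so that $\alpha^2+2\alpha=1$. Parametrise the slope $m\in[0,1/\sqrt2)$ by $w\in[0,\alpha)$ and define a function $h(m)$ by
\[
m=\frac{2w}{1+w^2},
\qquad
h=\frac{\sqrt2\,\alpha w}{\alpha+w}<1 .
\]
Then, with $\kappa=mh'(m)/h(m)$,
\[
\frac hm=\frac{\alpha(1+w^2)}{\sqrt2(\alpha+w)},
\qquad
\beta=\frac{\alpha^2-w^2}{\alpha(1+w^2)},
\qquad
\kappa=\frac{\alpha(1+w^2)}{(\alpha+w)(1-w^2)} .
\]
These formulas also define $h/m$ and $\kappa$ at $m=0$. They give $\beta h/m=(\alpha-w)/\sqrt2$ and
\begin{equation}\label{ident}
1-\frac{\beta h}m=\frac{1+w}{\sqrt2},
\qquad
1+hm-\kappa\frac{\beta h}m(1-m^2)=\frac{1+m}{\sqrt2}.
\end{equation}
After clearing denominators, the second identity reads
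\[
\alpha(\alpha+w)(1+w^2)+4\alpha w^2-\alpha(\alpha-w)(1-w^2)=2w(\alpha+w),
\]
which follows from $\alpha^2+2\alpha=1$. Define
\[
X(y)=y+\phi(y)\,\frac{h(m)}m\,\nabla\phi(y),\qquad m=|\nabla\phi(y)|,\quad y\in\Omega,
\]
and $X(y)=y$ outside $\Omega$. This map is $C^1$ on $\Omega$ and satisfies $|X(y)-y|\le\phi_+(y)$. In particular it is continuous on $\R^d$.

\textit{Step 2: its derivative.} Fix $y\in\Omega$ and write $\nabla\phi(y)=me$ with $|e|=1$. Then
\[
DX=I+hm\,ee^T+\phi\,B\,\nabla^2\phi,
\qquad
B=\frac hm\big(\kappa\,ee^T+I-ee^T\big).
\]
Let $\xi=ce+\xi^\perp$ be a unit vector, where $\xi^\perp\perp e$. We may assume $c\ge0$. Put
\[
b=1-c^2,\qquad\eta=ce+\kappa\xi^\perp,\qquad s=\kappa(1+w).
\]
The matrix $B$ is symmetric and $B\eta=\kappa(h/m)\xi$. So \eqref{hess} and \eqref{ident} give
\begin{equation}\label{lowerDX}
\langle\eta,DX\xi\rangle
\ge c^2+\kappa b+hmc^2-\kappa\frac{\beta h}m\big((1-m^2)c^2+b\big)
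=\frac Q{\sqrt2},
\end{equation}
where $Q=(1+m)c^2+sb$.

\textit{Step 3: a scalar inequality.} We claim that
\begin{equation}\label{scalar}
(1+mc)\,|\eta|\le Q\exp(3\cdot10^{-5}).
\end{equation}
Since $(1+mc)^2=(1+m)(1+mc^2)-m(1-c)^2$ and $1-c\ge b/2$,
\[
1+mc\le\sqrt{(1+m)(1+mc^2)}\,\exp\Big(-\frac{mb^2}{8(1+m)^2}\Big).
\]
We have $1+mc^2=(1+m)c^2+b$ and $(1+m)\kappa^2=s^2/(1+w^2)$. So the inequality of arithmetic and geometric means gives
\[
\sqrt{(1+mc^2)\cdot(1+m)|\eta|^2}\le Q+\Delta b,
\]
where
\[
\Delta=\frac12\Big(1+\frac{s^2}{1+w^2}\Big)-s
=\frac{s^2}2\Big[\Big(\frac1s-1\Big)^2-\frac{w^2}{1+w^2}\Big].
\]
From the formula for $\kappa$,
\[
\frac1s-1=\frac{(1+w/\alpha)(1-w)}{1+w^2}-1=\frac{\sqrt2\,w\,(1-w/\alpha)}{1+w^2}.
\]
Hence $s\le1$, $Q\ge s$ and
\[
\Delta\le\frac{s^2w^2}{2(1+w^2)}\big[2(1-w/\alpha)^2-1\big].
\]
The bracket is convex and decreasing on $[0,\alpha]$. It equals $1$ at $w=0$ and is negative at $w=1/8$. For $w\ge1/8$ we get $\Delta\le0$, and \eqref{scalar} follows. For $w\le1/8$ the bracket is at most $1-8w$. In this range $128w/65\le m\le1/4$, so $m/(8(1+m)^2)\ge w/7$. Therefore
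\[
\log\frac{(1+mc)|\eta|}Q
\le\frac{w^2(1-8w)}2\,b-\frac w7\,b^2
\le\frac7{16}w^3(1-8w)^2 .
\]
On $[0,1/8]$ the last expression is largest at $w=3/40$, where it equals $2.953125\cdot10^{-5}$. This proves \eqref{scalar}. Combining it with \eqref{lowerDX}, we obtain on $\Omega$
\begin{equation}\label{expand}
|\xi|+|\langle\nabla\phi,\xi\rangle|\le\bar\gamma\,|DX\xi|,\qquad\xi\in\R^d .
\end{equation}

\textit{Step 4: inversion.} Let $\Omega'$ be a connected component of $\Omega$. For $y\in\Omega'$ the segment from $y$ to $X(y)$ is shorter than $\phi(y)$, so it lies in $\Omega'$. The map $X$ is the identity on $\partial\Omega'$, so its Brouwer degree on $\Omega'$ equals $1$ at every point of $\Omega'$. By \eqref{expand} the Jacobian does not vanish, and hence has constant sign on $\Omega'$. Thus every point of $\Omega'$ has exactly one preimage.

It follows that $X$ is a homeomorphism of $\R^d$. Its inverse $T$ maps $\Omega$ onto itself, is $C^1$ there, and is the identity elsewhere. Put
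\[
g_i=(\ft_i+\phi_+)\circ T .
\]
Since $|T(x)-x|\le\phi_+(T(x))$, we have $g_i\ge\ft_i$. The average of the $g_i$ is $(\phi_+-\phi)\circ T=\phi_+-\phi$. Finally, $g_i$ is continuous, $|\nabla g_i|\le\bar\gamma$ on $\Omega$ by \eqref{expand}, and $g_i=\ft_i$ outside $\Omega$. Splitting a segment at its first and last points outside $\Omega$ shows that $\Lip g_i\le\bar\gamma$.
\end{proof}

\begin{remark}
The function $\phi(y)=\sqrt2-\sqrt{1+|y|^2}$ gives equality in \eqref{hess}. We chose $h$ so that for this $\phi$ and radial $\xi$ the inequality \eqref{expand} is an equality with constant $\sqrt2$. The excess of $\bar\gamma$ over $\sqrt2$ comes only from oblique directions in Step~3.
\end{remark}

\section{Barycenters model}\label{bc}

We need two properties of the model. The first leads to the upper bounds and the second to the lower bounds.

\medskip
\noindent\textbf{Property 1:} \textit{If $\mu_1,\dots,\mu_n$ are supported on a finite set $V$, then there is an admissible family satisfying \eqref{cones} with}
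\begin{equation}\label{dual}
\inf_\PP F\le\frac1n\sum_{i=1}^n\langle\mu_i,f_i\rangle .
\end{equation}

This is the duality of \citet{CE} in a finite setting. By the minimax theorem, with $\pi$ running over probability measures on $V$,
\[
\min_\pi F(\pi)=\max_{\Lip f_i\le1}\Big\{\frac1n\sum_i\langle\mu_i,f_i\rangle-\max_V\frac1n\sum_if_i\Big\}.
\]
Subtract a constant from an optimal family so that the last term vanishes, and apply Lemma~\ref{maximal}.

\medskip
\noindent\textbf{Property 2:} \textit{Let $y_1,\dots,y_n\in\R^d$ and $\Phi(x)=\frac1n\sum_i|x-y_i|$. Suppose that $\Phi(z)<\Phi(z_0)\le\min_j\Phi(y_j)$. Then there are $\mu_1,\dots,\mu_n\in\PP$ and $\nu\in\MM$ with}
\[
\inf_\PP F-F(\nu)\ge\frac{\Phi(z_0)-\Phi(z)}n,
\quad
0<F(\nu)\le\frac{\Phi(z)}n,
\quad
\dist(\nu,\PP)\le\frac{|z-z_0|}n .
\]

Choose $y_i'$ on the segment $[z,y_i]$ with $\Phi(y_i')=\Phi(z_0)$, and let $l=\frac1n\sum_i|y_i'-y_i|$. Put
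\[
\sigma=\delta_{z_0}+\sum_{j=1}^n\delta_{y_j'},
\qquad
\mu_i=\frac{\sigma-\delta_{y_i'}}n,
\qquad
\nu=\frac{\sigma-\delta_z}n .
\]
Then $F(\nu)=(\Phi(z)-l)/n>0$, and the probability measure $(\sigma-\delta_{z_0})/n$ is at distance $|z-z_0|/n$ from $\nu$. Let $\Pi$ be the projection onto the convex set $\{\Phi\le\Phi(z_0)\}$. The functions $f_i(x)=|\Pi x-y_i|-\Phi(z_0)$ are $1$-Lipschitz. Their sum is nonpositive and vanishes on $\supp\sigma$. So for every $\pi\in\PP$
\[
F(\pi)\ge\frac1n\sum_i\langle\mu_i-\pi,f_i\rangle\ge-\frac1{n^2}\sum_if_i(y_i')=\frac{\Phi(z_0)-l}n .
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{notmeasure}.}
Lemma~\ref{family} provides an element $\nu^*\in\MM$ that is not a measure, and probability densities $\mu_u$ indexed by unit vectors $u$. Let $\mu=\mu_u$ with $u$ uniform on the sphere. By that lemma we can choose $\varepsilon_0>0$ such that $2\varepsilon_0G\le\mu_u$ for all $u$. For $\varepsilon\le\varepsilon_0$ the identity \eqref{flow} gives
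\[
\Wt(\nu^*,\mu_u)\le\int\max_{|q|\le1}\big\{\langle q,u\rangle\mu_u-\varepsilon|q|^2G\big\}dx
=\int(\mu_u-\varepsilon G)\,dx=1-\varepsilon .
\]
Let $\nu\in\MM$, $\sigma=\nu^*-\nu$ and $\ell_u(x)=\langle u,x\rangle$. By \eqref{sandwich} and \eqref{flow}
\begin{equation}\label{linear}
\Wt(\nu,\mu_u)+\varepsilon\ge W_1(\nu,\mu_u)\ge\langle\mu_u-\nu,\ell_u\rangle=1+\langle\sigma,\ell_u\rangle .
\end{equation}
The last term is linear in $u$ and has mean zero. Thus $\nu^*$ is a minimiser.

Now let $\nu$ be any minimiser. Then \eqref{linear} consists of equalities for almost every $u$, and by continuity for every $u$. Given $\xi\in\R^d$, choose $u\perp\xi$, which is possible since $d\ge2$. Let $f(x)$ be $\cos\langle\xi,x\rangle$ or $\sin\langle\xi,x\rangle$. Then $\Lip(\ell_u+tf)\le\sqrt{1+t^2|\xi|^2}$, so for all real $t$
\[
t\,\langle\mu_u-\nu,f\rangle\le\big(\sqrt{1+t^2|\xi|^2}-1\big)W_1(\nu,\mu_u).
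\]
Hence $\langle\mu_u-\nu,f\rangle=0$. By \eqref{flow} also $\langle\mu_u-\nu^*,f\rangle=0$. Therefore $\langle\sigma,e^{i\langle\xi,\cdot\rangle}\rangle=0$ for all $\xi$. For a test function $\psi=\int\widehat\psi(\xi)e^{i\langle\xi,\cdot\rangle}d\xi$ we have
\[
\langle\sigma,\psi\rangle=\int\widehat\psi(\xi)\,\langle\sigma,e^{i\langle\xi,\cdot\rangle}\rangle\,d\xi=0 .
\]
The first equality is clear for finitely supported $\sigma$ of mass zero, and extends by density because $\int|\xi||\widehat\psi|\,d\xi<\infty$. So $\nu=\nu^*$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{penalty}.}
Both sides of the inequality are continuous in $\mu_1,\dots,\mu_n,\nu$. So we may assume that all of them are supported on a finite set $V$. Take the family from Property~1 and the functions $\ft_i,\phi$ from Section~\ref{pot}. By \eqref{dual} and \eqref{onV}
\[
\inf_\PP F\le\frac1n\sum_i\langle\mu_i,\ft_i\rangle
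\le F(\nu)-\langle\nu,\phi\rangle
\le F(\nu)-\langle\nu,\phi_+\rangle+|\nu|(V)\,\delta\log|A| .
\]
By Lemma~\ref{diffineq}, for every $\pi\in\PP$
\[
-\langle\nu,\phi_+\rangle\le\langle\pi-\nu,\phi_+\rangle\le W_1(\nu,\pi)/\sqrt2 .
\]
Let $\delta\to0$ and take the infimum over $\pi$.

For optimality let $0<c<1/\sqrt2$. Lemma~\ref{spiral} gives nonzero points in a plane with $\Phi(0)\le\min_j\Phi(y_j)$ and $|\nabla\Phi(0)|>c$. For a small vector $z$ in the direction $-\nabla\Phi(0)$ we have $\Phi(0)-\Phi(z)>c|z|$. Property~2 with $z_0=0$ then gives data with $\inf_\PP F>F(\nu)+c\dist(\nu,\PP)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{ratio}.}
Make the same reduction to a finite set $V$ and take the functions $g_i$ of Theorem~\ref{zerosum}. By \eqref{dual} and \eqref{onV}
\begin{align*}
\inf_\PP F\le\frac1n\sum_i\langle\mu_i,g_i\rangle
&=\frac1n\sum_i\langle\mu_i-\nu,g_i\rangle+\langle\nu,\phi_+-\phi\rangle\\
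&\le\bar\gamma F(\nu)+|\nu|(V)\,\delta\log|A| .
\end{align*}
Letting $\delta\to0$ proves the upper bound.

For the lower bound let $y_1,\dots,y_n$ be the vertices of a regular simplex or of a regular polygon, centered at the origin with $|y_j|=1$. Then $\Phi(0)=1$, and $\Phi(y_j)>1$ does not depend on $j$. Property~2 with $z=0$ and $z_0=y_1$ gives $\gamma_d\ge\Phi(y_1)$. For the simplex with $n=d+1$ this value is $\sqrt{2d/(d+1)}$. For the polygon it tends to $4/\pi$ as $n\to\infty$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{repair}.}
We use a separation argument of the kind that \citet{BKM} apply to total variation. Let $R(\mu)$ be either of the two right sides, and fix $\mu_1,\dots,\mu_N\in\PP$. Repeating measures in Theorem~\ref{penalty} or in the definition of $\gamma_d$ gives
\[
\inf_{\pi\in\PP}\sum_it_iW_1(\pi,\mu_i)\le\sum_it_iR(\mu_i)
\]
for all rational $t_i\ge0$. Approximating from above extends this to real $t_i\ge0$. The set
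\[
\{x\in\R^N:\text{ there is }\pi\in\PP\text{ with }x_i\ge W_1(\pi,\mu_i)\text{ for all }i\}
\]
is convex and upward closed, so by separation its closure contains $(R(\mu_i))_{i\le N}$. Hence the balls
\[
\{\pi\in\PP:W_1(\pi,\mu)\le R(\mu)+\delta\},\qquad\mu\in\PP,\quad\delta>0,
\]
have the finite intersection property. They are tight and closed under weak convergence, hence compact, and so have a common point.

With a smaller constant, averaging over $\mu_1,\dots,\mu_n$ would contradict Theorem~\ref{penalty} or the definition of $\gamma_d$. \qed

\section{Sums of distances}\label{sums}

Suppose that a point is a better center of a cloud than any point of the cloud itself. The next lemma bounds the gradient and the Hessian of the mean distance at that point. No comparability of the distances is assumed.

\begin{lemma}\label{key}
Let $Y$ be a random vector with finitely many values in $\R^d\setminus\{0\}$. Put $r=|Y|$, $u=Y/r$ and $p=\E u$. Suppose that $\varphi>0$ and
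\begin{equation}\label{better}
\E|Y-y|\ge\E|Y|+\varphi\qquad\text{for every value $y$ of $Y$}.
\end{equation}
Then $|p|<1/\sqrt2$, and for every unit vector $\xi$
\[
\varphi\,\E\frac{1-\langle u,\xi\rangle^2}r\le\big(\sqrt{2(1-|p|^2)}-1\big)\big(1-\langle p,\xi\rangle^2\big).
\]
\end{lemma}

\begin{proof}
Let primes denote an independent copy. Put
\[
S=r+r'-|Y-Y'|\le2\min\{r,r'\},
\qquad
k=2-\frac Sr,
\qquad
k'=2-\frac S{r'} .
\]
The law of cosines and \eqref{better} give
\[
kk'=\frac{|Y-Y'|^2-(r-r')^2}{rr'}=2(1-\langle u,u'\rangle),
\qquad
\E(k\mid Y)\ge1+\frac\varphi r .
\]
For $\tau>0$ let $\lambda=(1-r/\tau)_+$ and $\lambda'=(1-r'/\tau)_+$. Then
\[
k-2\lambda'=\frac{2\min\{r,rr'/\tau\}-S}r,
\qquad
k'-2\lambda=\frac{2\min\{r',rr'/\tau\}-S}{r'} .
\]
If $\max\{r,r'\}\le\tau$, the two numerators are equal. Otherwise $rr'/\tau\ge\min\{r,r'\}$ and both are nonnegative. In either case $(k-2\lambda')(k'-2\lambda)\ge0$, that is,
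\[
kk'\ge2\lambda k+2\lambda'k'-4\lambda\lambda' .
\]
Take expectations and write $\Lambda=\E\lambda$:
\begin{equation}\label{Lam}
2(1-|p|^2)\ge4\Lambda(1-\Lambda)+4\varphi\,\E(\lambda/r).
\end{equation}
As $\tau$ varies, $\Lambda$ takes every value in $(0,1)$. The choice $\Lambda=1/2$ gives $|p|^2<1/2$.

Now choose $\tau$ so that $2\Lambda^2=1-|p|^2$. Then $\Lambda>1/2$, and \eqref{Lam} becomes
\begin{equation}\label{Lam2}
\varphi\,\E(\lambda/r)\le\Lambda(2\Lambda-1).
\end{equation}
By scaling assume $\tau=1$. Let $\rho=\min\{r,1\}$, $H=\E(1/\rho)$ and $t=\langle p,\xi\rangle$. Then
\[
\E\rho=1-\Lambda,\qquad\E(\lambda/r)=H-1,\qquad H\ge\frac1{1-\Lambda}.
\]
By the Cauchy--Schwarz inequality $\E(\langle u,\xi\rangle^2/\rho)\ge t^2/(1-\Lambda)$. Hence
\[
\E\frac{1-\langle u,\xi\rangle^2}r
\le\E\frac{1-\langle u,\xi\rangle^2}\rho
\le H-\frac{t^2}{1-\Lambda}
\le(1-t^2)\frac{H-1}\Lambda .
\]
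In the last step both sides are affine in $H$. They agree at $H=1/(1-\Lambda)$, and the right side has slope $(1-t^2)/\Lambda\ge2\Lambda>1$. Multiply by $\varphi$ and use \eqref{Lam2} together with $2\Lambda=\sqrt{2(1-|p|^2)}$.
\end{proof}

The bound on $|p|$ is sharp already in the plane. The example places about half of the points on a rapidly expanding spiral.

\begin{lemma}\label{spiral}
For $k\ge4$ and $n=2k-1$ there are $y_1,\dots,y_n\in\R^2\setminus\{0\}$ such that $\Phi(x)=\frac1n\sum_i|x-y_i|$ satisfies
\[
\Phi(0)<\min_j\Phi(y_j),
\qquad
|\nabla\Phi(0)|^2=\frac{2k^2-6k+1}{(2k-1)^2}.
\]
The last expression tends to $1/2$ as $k\to\infty$.
\end{lemma}

\begin{proof}
We choose unit vectors $u_i$ and write $U_j=\sum_{i\ge j}u_i$. Let $u_{k+1}=\dots=u_n$, so that $|U_{k+1}|=k-1$. For $j=k,k-1,\dots,1$ choose $u_j$ with
\[
\langle u_j,U_{j+1}\rangle=j-3,
\qquad\text{so that}\qquad
|U_j|^2=|U_{j+1}|^2+2j-5 .
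\]
This is possible because at each step $|U_{j+1}|^2\ge(k-1)^2-1\ge(j-3)^2$. Summing gives $|U_1|^2=2k^2-6k+1$.

Put $y_j=R^{\min\{j,k+1\}}u_j$. Then $\nabla\Phi(0)=-U_1/n$. As $R\to\infty$,
\[
\sum_{i=1}^n\frac{|y_i-y_j|-|y_i|}{|y_j|}\longrightarrow
\begin{cases}
(j-1)-1-\langle u_j,U_{j+1}\rangle=1,&j\le k,\\
k-(k-1)=1,&j>k .
\end{cases}
\]
So $\Phi(y_j)>\Phi(0)$ for all $j$ when $R$ is large.
\end{proof}

\section{Oscillating densities}\label{osc}

A signed function can have nonnegative integrals along all lines, as the quasi-probability densities of \citet{Wig} do. We need a one-sided version of this effect. For a unit vector $u$ define
\[
M_u\rho(x)=\int_0^\infty e^{-t}\rho(x-tu)\,dt .
\]
Fix a nonzero smooth function $\chi$ supported in the unit ball, and put
\[
v_j(x)=8^{-j}\chi(x)\sin(16^j|x|^2),
\qquad
v=\sum_{j\ge1}v_j .
\]

\begin{lemma}[Van der Corput; \citealp{Ste}, Chapter VIII, \S1.2]\label{vdc}
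Let $\theta,\psi$ be smooth real functions on $[a,b]$ with $\theta''\ge1$. For $\omega>0$ and an absolute constant $C$
\[
\Big|\int_a^be^{i\omega\theta}\psi\,dt\Big|\le C\omega^{-1/2}\Big(|\psi(b)|+\int_a^b|\psi'|\,dt\Big).
\]
\end{lemma}

\begin{lemma}\label{weier}
There is a constant $C$ such that $|M_u\partial_1v_j(x)|\le C2^{-j}e^{-|x|}$ for all $u$, $j$ and $x$. The distribution $\partial_1v$ is not a locally finite signed measure.
\end{lemma}

\begin{proof}
We have
\[
\partial_1v_j=2^{j+1}x_1\chi\cos(16^j|x|^2)+8^{-j}(\partial_1\chi)\sin(16^j|x|^2).
\]
The integral defining $M_u\partial_1v_j(x)$ runs over an interval of length at most $2$, on which $t\ge|x|-1$. So the second term contributes $O(8^{-j}e^{-|x|})$. By Lemma~\ref{vdc} with $\theta(t)=|x-tu|^2$, the first term contributes $O(2^j4^{-j}e^{-|x|})$.

The test functions $\psi_k=x_1\chi\cos(16^k|x|^2)$ are uniformly bounded and supported in the unit ball. One integration by parts in $x_1$ gives $\int x_1^2\chi^2\cos(\omega|x|^2)\,dx=O(1/|\omega|)$. Apply this with $\omega=16^j+16^k$ and, for $j\ne k$, with $\omega=16^j-16^k$. In both cases $|\omega|\ge16^j/2$. Thus, uniformly in $k$,
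\[
\int\psi_k\,\partial_1v_j\,dx=\mathbf 1_{\{j=k\}}\,2^k\int x_1^2\chi^2\,dx+O(8^{-j}).
\]
Summing over $j$ shows that $\langle\partial_1v,\psi_k\rangle\to\infty$, which is impossible for a measure.
\end{proof}

\begin{lemma}\label{family}
There are an element $\nu^*\in\MM$ that is not a locally finite signed measure, constants $c,C>0$ and continuous probability densities $\mu_u\in\PP$ such that $ce^{-|x|}\le\mu_u(x)\le C$ and
\begin{equation}\label{flow}
\langle\mu_u-\nu^*,f\rangle=\int\langle\nabla f,u\rangle\,\mu_u\,dx
\end{equation}
for every unit vector $u$ and every Lipschitz function $f$. The map $u\mapsto\mu_u$ is continuous in $W_1$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be the probability density proportional to $e^{-|x|}$. Then $\nu_0/2\le M_u\nu_0\le\nu_0(0)$. By Lemma~\ref{weier} there is $a>0$ with $a\sum_j|M_u\partial_1v_j|\le\nu_0/4$ for all $u$. Put
\[
\nu^*=\nu_0+a\sum_j\partial_1v_j,
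\qquad
\mu_u=M_u\nu_0+a\sum_jM_u\partial_1v_j .
\]
The first series converges in $\MM$, because $|\langle\partial_1v_j,f\rangle|\le\|v_j\|_{L^1}\Lip f$. Its sum is not a measure by Lemma~\ref{weier}. The second series converges uniformly and in $L^1((1+|x|)dx)$, and its terms have zero integral. So $\mu_u$ is a continuous probability density with finite first moment and the stated bounds.

For $\rho\in L^1((1+|x|)dx)$, Fubini's theorem and integration by parts in $t$ give
\begin{align*}
\int f\,(M_u\rho-\rho)\,dx
&=\int\rho(x)\int_0^\infty e^{-t}\big(f(x+tu)-f(x)\big)\,dt\,dx\\
&=\int\langle\nabla f,u\rangle\,M_u\rho\,dx .
\end{align*}
Applying this to the partial sums and passing to the limit proves \eqref{flow}. Finally, \eqref{flow} gives $W_1(\mu_u,\mu_{u'})\le\int|u\mu_u-u'\mu_{u'}|\,dx$. This tends to zero as $u'\to u$, by pointwise convergence and Scheff\'e's lemma.
\end{proof}

\end{document}
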